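\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\hth}{\widehat{\theta}}
\DeclareMathOperator{\Tr}{Tr}

\title{Beyond Effective Resistance: Resolving the Trace Conjecture\\ for Estimation from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $n$ bounded scores from binary comparisons made along a fixed graph with Laplacian $L$. Shah et al.\ (2016) conjectured that the minimax squared error is of order $\T=\Tr L^+$, as it is for Gaussian measurements. We prove the conjecture when the spectral gap $\lambda_2$ of $L$ is bounded below, and we disprove it in general. For the Bradley--Terry--Luce and Thurstone models there are graphs with $\T\le n^{1/2+\varepsilon}$ on which every estimator has worst-case error of order $n$. On all graphs the error is at most of order $\T(1+1/\lambda_2)$, and for the Bradley--Terry--Luce model this bound is attained up to subpolynomial factors. In that model, the largest ratio of the minimax error to the trace is $n^{1/2-o(1)}$ with $o(\log n)$ comparisons per edge, and it is bounded with $C\log n$ comparisons per edge.
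\end{abstract}

\section{Introduction}

Recovering scores from pairwise comparisons is an old problem of psychometrics and statistics~\cite{thurstone,bt,luce}, and is now a basic step in rank aggregation and in learning from human preferences. The pairs that get compared are often imposed by the application, so one needs to know how the attainable accuracy depends on the graph that they form.

This paper studies that dependence for arbitrary graphs and sample sizes. There are $n$ items with unknown bounded scores $\theta\in\R^n$. Comparison $i$ involves two items $u_i\neq v_i$ and has outcome $Y_i\in\{0,1\}$, with
\begin{equation}\label{eq:model}
\mathbb{P}(Y_i=1)=F(x_i\cdot\theta),\qquad x_i=e_{u_i}-e_{v_i},
\end{equation}
for a known link function $F$. The design is described by the unnormalized Laplacian $L=\sum_i x_ix_i^\top$, whose pseudo-inverse is $L^+$ and whose smallest positive eigenvalue is $\lambda_2$.

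If each comparison returned $x_i\cdot\theta$ plus standard Gaussian noise, least squares would have mean squared error exactly
\begin{equation}\label{eq:trace}
\T=\Tr L^+=\frac1n\sum_{u<v}R(u,v),
\end{equation}
where $R(u,v)=(e_u-e_v)^\top L^+(e_u-e_v)$ is the effective resistance.

For binary outcomes, Shah et al.~\cite{shah} proved an upper bound of order $n/\lambda_2$, which can exceed $\T$ by a factor of order $n$. They conjectured that the minimax squared error is proportional to $\T$ in this case too. We call this the \emph{trace conjecture}. Hendrickx, Olshevsky and Saligrama~\cite{hos19,hos20} established the role of resistance for the logistic link once the number of comparisons per edge exceeds a threshold that depends on the graph. The case of few comparisons per edge, possibly only one, remained open.

Our aim is to settle the conjecture without any such threshold. Since the scores are bounded, the error is $O(n)$ even when $\T\gg n$, so the substantial question is whether an error of order $\T$ can always be \emph{achieved}. We show that (a) it can when $\lambda_2$ is bounded below, (b) it cannot in general, even on graphs whose average resistance tends to zero polynomially fast, and (c) the worst-case discrepancy is a factor $n^{1/2-o(1)}$.

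Sec.~\ref{sec:main} gives the assumptions and a summary of the results. Sec.~\ref{sec:upper} contains the bounds that hold for every design. Sec.~\ref{sec:slow} gives the counterexample for general links, and Sec.~\ref{sec:sharp} makes it sharp for the logistic link. Sec.~\ref{sec:sketch} outlines the arguments, and the appendix contains complete proofs.

\subsection{Related work}

\paragraph{Estimation on general comparison graphs.}
Upper bounds in terms of a spectral gap appear in~\cite{hajek,negahban,shah}, and \cite{hajek} also gives a Cram\'er--Rao bound of order $\T$. Hendrickx et al.~\cite{hos19,hos20} apply least squares to empirical log-odds, which requires many comparisons on every edge. Entrywise guarantees for maximum likelihood on general graphs are given in~\cite{li,chen,yang,hlx}. Of these, Chen~\cite{chen} is closest to our question. It bounds each pairwise error by a resistance term plus a residual, under a self-consistency condition, and observes that dropping the residual would give the trace. To our knowledge, no earlier minimax lower bound exceeds the order of $\T$. Our results show that some additional term is necessary for every estimator.

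\paragraph{Quadratic approximation of the loss.}
Our upper bound follows a scheme from the self-concordant analysis of $M$-estimators~\cite{bach,ob,mobr}. One controls the variation of the Hessian, and bounds the distance from a reference point to the minimizer by the gradient at that point, measured in an inverse-Hessian norm. We apply the scheme at the first Newton iterate from the true parameter, and bound the remainder by a trace.

\paragraph{Lower bounds with nuisance parameters.}
Our construction is an incidental-parameter problem in the sense of Neyman and Scott~\cite{ns}. We use Le Cam's method with moment-matched priors, as is standard in functional estimation~\cite{lns,cailow,wuyang}. The second-moment calculation is Hoeffding's variance formula for $U$-statistics~\cite{hoeffding}, and related expansions are used for permutation mixtures in~\cite{hanweed}. The specific difficulty here is that the random increments along a path must have bounded partial sums and a deterministic total.

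\section{Main Assumptions and Results}\label{sec:main}

\begin{assumption}[Design and scores]\label{as:design}
The comparisons are fixed in advance and form a connected multigraph on $n\ge2$ items. Their outcomes are independent and follow~\eqref{eq:model}. For a known $B>0$, the scores belong to
$\Theta=\{\theta\in\R^n:\ \one\cdot\theta=0,\ \|\theta\|_\infty\le B\}$.
\end{assumption}

\begin{assumption}[Regular link]\label{as:link}
The function $F:\R\to(0,1)$ is twice continuously differentiable, with $F'>0$ and $F(-x)=1-F(x)$.
\end{assumption}

These two assumptions hold throughout. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $F$ and $B$. The counterexample needs one more condition.

\begin{assumption}[Non-polynomial inverse]\label{as:nonpoly}
The function $F^{-1}$ does not coincide with a polynomial on any neighborhood of $1/2$.
\end{assumption}

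Some condition of this kind is needed: if $F$ is affine on $[-2B,2B]$, least squares is unbiased and has error $O(\T)$.

\begin{example}[Standard models]
The Bradley--Terry--Luce (BTL) model has $F(x)=\sigma(x)=1/(1+e^{-x})$. In the Thurstone model, $F$ is a Gaussian distribution function. In both cases $F^{-1}$ is analytic and unbounded on $(0,1)$, so Assumptions~\ref{as:link} and~\ref{as:nonpoly} hold.
\end{example}

\begin{definition}[Minimax risk, uniform designs]
The minimax risk of a design is
\[
\Risk(L)=\inf_{\hth}\ \sup_{\theta\in\Theta}\ \E\|\hth-\theta\|^2 .
\]
A design is \emph{$k$-uniform} if it compares each edge of a connected simple graph exactly $k$ times.
\end{definition}

\begin{theorem}[Summary, informal]
In the BTL model, every design satisfies
\[
\Risk(L)\le C\min\big\{n,\ \T\,(1+1/\lambda_2)\big\}.
\]
For $k=o(\log n)$, this bound is attained up to a factor $n^{o(1)}$ by $k$-uniform designs, throughout the range $1\le1/\lambda_2\le\T$ and $\T/\lambda_2\le n$. For $k\ge C\log n$, every $k$-uniform design satisfies $\Risk(L)\le C\,\T$.
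\end{theorem}

Table~\ref{tab} lists the consequences for the trace conjecture.

\begin{table}[h]
\centering
\begin{tabular}{l|cl}
\toprule
Designs & Largest value of $\Risk/\T$ & \\
\midrule
$\lambda_2\ge1$ & $\Theta(1)$ & Cor.~\ref{cor:gap}\\
$\lambda_2\ge\lambda$, as $\lambda\to0$ & $\lambda^{-1+o(1)}$ & Cor.~\ref{cor:ratio}(a)\\
$k$-uniform, $k=o(\log n)$ & $n^{1/2-o(1)}$ & Cor.~\ref{cor:ratio}(b)\\
$k$-uniform, $k\ge C\log n$ & $O(1)$ & Prop.~\ref{prop:many}\\
\bottomrule
\end{tabular}
\caption{The minimax risk relative to the conjectured rate in the BTL model, for fixed $B$.}
\label{tab}
\end{table}

\section{Trace Rates with a Spectral Gap}\label{sec:upper}

Let $\widetilde F$ be the continuously differentiable function that equals $F$ on $[-2B,2B]$ and is affine on each side of this interval. Let $\Phi$ be a primitive of $\widetilde F$. We use the convex $M$-estimator
\begin{equation}\label{eq:est}
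\hth=\operatorname*{arg\,min}_{\vartheta\perp\one}\ \Psi(\vartheta),\qquad
\Psi(\vartheta)=\sum_i\big\{\Phi(x_i\cdot\vartheta)-Y_i\,x_i\cdot\vartheta\big\}.
\end{equation}
In the BTL model it equals the maximum likelihood estimator whenever all fitted differences $x_i\cdot\hth$ lie in $[-2B,2B]$. Its nonlinear error is controlled by the sum of the squared resistances of the comparisons,
\[
\Gamma=\sum_i R(u_i,v_i)^2 .
\]

\begin{theorem}[Bounds for every design]\label{thm:upper}
We have $\Gamma\le\min\{2\T,n-1\}$. For all $\theta\in\Theta$ and all $a\perp\one$, the estimator~\eqref{eq:est} satisfies
\begin{equation}\label{eq:upper}
\E\|\hth-\theta\|^2\le C\Big(\T+\frac{\Gamma}{\lambda_2}\Big),\qquad
\E\big(a\cdot(\hth-\theta)\big)^2\le C\,(1+\Gamma)\,a^\top L^+a .
\end{equation}
Moreover,
\begin{equation}\label{eq:sandwich}
\frac{c\,\T}{1+1/\lambda_2}\ \le\ \Risk(L)\ \le\ C\min\big\{n,\ \T\,(1+1/\lambda_2)\big\}.
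\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since $\T\le n/\lambda_2$ and $\Gamma\le n$, the first bound in~\eqref{eq:upper} implies the bound $O(n/\lambda_2)$ of~\cite{shah}. It also gives the positive part of our answer.

\begin{corollary}[The conjecture holds with a gap]\label{cor:gap}
If $\lambda_2\ge\lambda>0$, then $\Risk(L)\asymp\T$, with constants that depend only on $F$, $B$ and $\lambda$. In the BTL model, with Fisher information $H=\sum_i\sigma'(x_i\cdot\theta)x_ix_i^\top$, every design satisfies
\[
\Big|\big(\E\|\hth-\theta\|^2\big/\Tr H^+\big)^{1/2}-1\Big|\le C\lambda_2^{-1/2}.
\]
\end{corollary}

There are no logarithmic factors, and a single comparison per edge is allowed. Because $1/\lambda_2\le\T$, the corollary covers every design with $\T=O(1)$.

\section{Slow Rates without a Spectral Gap}\label{sec:slow}

The term $\Gamma/\lambda_2$ comes from a second-order remainder, so one might hope to remove it by bias correction. The next theorem, proved in Appendix~\ref{app:explicit}, shows that this is impossible.

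\begin{theorem}[The conjecture fails in general]\label{thm:false}
Suppose that Assumption~\ref{as:nonpoly} holds, and fix $k\ge1$ and $\varepsilon>0$. There is $c_0=c_0(F,B,k,\varepsilon)>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Some $k$-uniform design on $n$ items has $\T\le n^{1/2+\varepsilon}$ and $\Risk(L)\ge c_0n$.
\item[(b)] Some $k$-uniform design on $n$ items has two items $s,t$ with $R(s,t)\le n^{-1+\varepsilon}$ such that every estimator of $\theta_s-\theta_t$ has worst-case mean squared error at least $c_0$.
\end{enumerate}
\end{theorem}

In (a), the conjecture predicts a squared error per item of order at most $n^{-1/2+\varepsilon}$. In fact no estimator improves on $\hth=0$ by more than a constant factor. In (b), the Cram\'er--Rao bound for a single difference is too small by a factor of order $n^{1-\varepsilon}$.

Both exponents are optimal. By~\eqref{eq:sandwich} and $1/\lambda_2\le\T$,
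\begin{equation}\label{eq:sqrt}
\Risk(L)/\T\le C\min\{n/\T,\ 1+\T\}\le 2C\sqrt n ,
\end{equation}
and by~\eqref{eq:upper} the error for a single difference is at most $CnR(s,t)$.

\section{Sharp Rates for the Bradley--Terry--Luce Model}\label{sec:sharp}

In this section $F=\sigma$. We now let the number of comparisons per edge grow, and we prescribe the trace and the gap separately.

\begin{theorem}[General lower bound]\label{thm:sharp}
There is a constant $C=C(B)$ with the following property. Let $k\ge1$ and $1\le\mu\le\tau$ be integers, and set
\[
\Lambda=\exp\big\{C\big(k+\sqrt{k\log\tau}\big)\big\}.
\]
For every $n\ge\Lambda\tau\mu$, some $k$-uniform design on $n$ items satisfies
\[
\T\le\Lambda\tau,\qquad 1/\lambda_2\le\Lambda\mu,\qquad \Risk(L)\ge\tau\mu/\Lambda .
\]
\end{theorem}

The proof is in Appendix~\ref{app:explicit}. The restrictions on $\mu$, $\tau$ and $n$ reflect the inequalities $1/\lambda_2\le\T$ and $\Risk(L)\le B^2n$. For $k=o(\log n)$ we have $\Lambda=n^{o(1)}$, so the upper bound in~\eqref{eq:sandwich} is attained up to a subpolynomial factor.

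The range of $k$ is also sharp. This follows from the least-squares approach of~\cite{hos19,hos20}, after replacing logarithms of counts by harmonic numbers, a classical type of bias correction (see, e.g.,~\cite{grassberger}). The short proof is in Appendix~\ref{app:many}.

\begin{proposition}[Many comparisons per edge]\label{prop:many}
If every compared pair is compared at least $(\log n)/\sigma(-2B)$ times, then $\Risk(L)\le C\,\T$.
\end{proposition}

The next corollary, derived in Appendix~\ref{app:cor}, collects the consequences.

\begin{corollary}[Size of the discrepancy]\label{cor:ratio}\leavevmode
\begin{enumerate}
\item[(a)] As $\lambda\to0$, the supremum of $\Risk(L)/\T$ over designs with $\lambda_2\ge\lambda$ is $\lambda^{-1+o(1)}$.
\item[(b)] For $1\le k\le c\log n$, the maximum of $\Risk(L)/\T$ over $k$-uniform designs on $n$ items lies between $\sqrt n\,e^{-C\sqrt{k\log n}}$ and $C\sqrt n$.
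\item[(c)] For each $\varepsilon>0$ there is an integer $K=K(B,\varepsilon)$ such that, for all sufficiently large $n$, some design on $n$ items satisfies $\Risk(L)\ge n^{1/2-\varepsilon}\,\Risk(KL)$.
\end{enumerate}
\end{corollary}

In (c), the design $KL$ repeats each comparison $K$ times. Thus a constant-factor increase in the sample size can reduce the minimax risk by a polynomial factor. It follows that the conjecture cannot be repaired by replacing the trace with any other homogeneous function of $L$, whether or not it is truncated at $n$.

\section{Sketch of the proof}\label{sec:sketch}

\paragraph{The upper bound.}
Let $\theta+w$ be the Newton iterate from the true parameter. The vector $w$ is linear in the noise and has expected squared norm $O(\T)$. The gradient of $\Psi$ at $\theta+w$ is $\sum_ir_ix_i$, with $|r_i|\le C(x_i\cdot w)^2$. Strong convexity relative to $L$ then gives $\E\|\hth-\theta-w\|_L^2\le C\,\Gamma$, where $\|u\|_L^2=u^\top Lu$. Passing to the Euclidean norm costs a factor $1/\lambda_2$ on this remainder only.

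\paragraph{The hard design.}
We join two large cliques by $m$ parallel paths of length $\ell$, and let the scores be constant on each clique. The resistance between the endpoints is at most $\ell/m$, which suggests that the offset between the cliques can be estimated once $m\gg\ell$. We put independent priors on the paths under which the offset remains hidden until $m$ is of order $\ell^D$, for any fixed $D$.

\paragraph{Diluting the jumps.}
Along each path the score is constant except at $J$ edges, whose positions are random. A correlation among $d$ of these edges is then spread over about $\ell^d$ possible locations, and contributes only $O(\ell^{-d})$ to the $\chi^2$ divergence. It therefore suffices to find two laws for the jumps that have different totals, but give the same outcome distribution on every set of fewer than $D$ jump edges.

\paragraph{Matching the low-order marginals.}
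For example, take $F=\sigma$, $k=1$ and $D=J=3$, and describe a jump $\Delta$ by $\tanh(\Delta/2)$. The triples $(\sqrt3u,-\sqrt3u,0)$ and $(2u,-u,-u)$ have the same sum and the same sum of squares. When placed in random order, they cannot be distinguished from any two outcomes. Their total jumps are nevertheless $0$ and $4u^3+O(u^5)$. The same argument works for all $k$ and $D$, and for every link satisfying Assumption~\ref{as:nonpoly}.

\paragraph{Reaching logarithmic $k$.}
For the sharp result we use the algebraic form of the BTL likelihood. Call an outcome on a path \emph{blocked} if one edge has only forward wins and another has only backward wins. A small perturbation of the prior can adjust the probabilities of blocked outcomes without affecting any other outcome. These adjustments suffice to restore all low-order marginals after an endpoint has moved by $e^{-O(kD)}$.

\section{Conclusion}

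The trace conjecture holds when the spectral gap is bounded below and fails without this condition. Up to subpolynomial factors, the best general bound in terms of $n$, $\T$ and $\lambda_2$ for the BTL model is $\min\{n,\T(1+1/\lambda_2)\}$. We have not determined the minimax risk of each individual graph, and Corollary~\ref{cor:ratio}(c) shows that a formula for it must be highly sensitive to the number of comparisons. We have also not optimized the factor $\Lambda$ or the dependence on $B$.

\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem{bt} R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39, 1952.
\bibitem{cailow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
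\bibitem{chen} Y.~Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{grassberger} P.~Grassberger. Entropy estimates from insufficient samplings. arXiv:physics/0307138, 2003.
\bibitem{hajek} B.~Hajek, S.~Oh and J.~Xu. Minimax-optimal inference from partial rankings. \emph{NIPS}, 2014.
\bibitem{hlx} R.~Han, Y.~Luo and Y.~Xu. Bradley--Terry model under general comparison graphs. arXiv:2610.06237, 2026.
\bibitem{hanweed} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.
\bibitem{hos19} J.~Hendrickx, A.~Olshevsky and V.~Saligrama. Graph resistance and learning from pairwise comparisons. \emph{ICML}, 2019.
\bibitem{hos20} J.~Hendrickx, A.~Olshevsky and V.~Saligrama. Minimax rate for learning from pairwise comparisons in the BTL model. \emph{ICML}, 2020.
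\bibitem{hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19, 1948.
\bibitem{lns} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem{li} W.~Li, S.~Shrotriya and A.~Rinaldo. $\ell_\infty$-bounds of the MLE in the BTL model under general comparison graphs. \emph{UAI}, 2022.
\bibitem{luce} R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.
\bibitem{mobr} U.~Marteau-Ferey, D.~Ostrovskii, F.~Bach and A.~Rudi. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{COLT}, 2019.
\bibitem{negahban} S.~Negahban, S.~Oh and D.~Shah. Rank Centrality: ranking from pairwise comparisons. \emph{Operations Research}, 65, 2017.
\bibitem{ns} J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16, 1948.
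\bibitem{ob} D.~Ostrovskii and F.~Bach. Finite-sample analysis of $M$-estimators using self-concordance. \emph{Electronic Journal of Statistics}, 15, 2021.
\bibitem{shah} N.~B. Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran and M.~J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{thurstone} L.~L. Thurstone. A law of comparative judgment. \emph{Psychological Review}, 34, 1927.
\bibitem{wuyang} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62, 2016.
\bibitem{yang} Y.~Yang, A.~Chen, L.~Orecchia and C.~Ma. Top-$K$ ranking with a monotone adversary. \emph{COLT}, 2024.
\end{thebibliography}

\newpage
\appendix
\section*{Organization of the Appendix}
\begin{itemize}
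\item[\textbf{\ref{app:upper}}] \emph{Bounds for every design} (proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:gap})
\item[\textbf{\ref{app:paths}}] \emph{Preliminary results on parallel paths}
\item[\textbf{\ref{app:priors}}] \emph{Construction of matched priors}
\item[\textbf{\ref{app:explicit}}] \emph{Explicit lower bounds} (proofs of Theorems~\ref{thm:false} and~\ref{thm:sharp})
\item[\textbf{\ref{app:many}}] \emph{Many comparisons per edge} (proof of Proposition~\ref{prop:many})
\item[\textbf{\ref{app:cor}}] \emph{Explicit bounds on the discrepancy} (proof of Corollary~\ref{cor:ratio})
\end{itemize}

\section{Bounds for every design}\label{app:upper}

Write $R_i=x_i^\top L^+x_i$, and set
\[
\kappa=\min_{|x|\le2B}F'(x),\qquad \beta=\max_{|x|\le2B}|F''(x)| .
\]
On all of $\R$, the derivative $\widetilde F'$ is at least $\kappa$ and is $\beta$-Lipschitz. In particular $\nabla^2\Psi\succeq\kappa L$, so $\hth$ exists and is unique. Since $\nabla\Psi$ is always orthogonal to $\one$, we have $\nabla\Psi(\hth)=0$.

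\subsection{Linearization}

\begin{lemma}\label{lem:gamma}
$\Gamma\le\min\{2\T,n-1\}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $R_i^2\le\|x_i\|^2\|L^+x_i\|^2=2\|L^+x_i\|^2$. Moreover $\sum_i\|L^+x_i\|^2=\Tr(L^+LL^+)=\T$. For the second bound, the $R_i$ are the diagonal entries of an orthogonal projection of rank $n-1$, so they lie in $[0,1]$ and sum to $n-1$.
\end{proof}

Fix $\theta\in\Theta$ and define
\[
\xi_i=Y_i-F(x_i\cdot\theta),\qquad H=\sum_iF'(x_i\cdot\theta)\,x_ix_i^\top,\qquad w=H^+\sum_i\xi_ix_i .
\]

\begin{lemma}\label{lem:lin}
For every $a\in\R^n$,
\begin{equation}\label{eq:moments}
\E(a\cdot w)^2\le\kappa^{-2}a^\top L^+a,\qquad \E(a\cdot w)^4\le3\kappa^{-4}(a^\top L^+a)^2 .
\end{equation}
Furthermore,
\begin{equation}\label{eq:remainder}
\E\|\hth-\theta-w\|_L^2\le\tfrac34\beta^2\kappa^{-6}\,\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
We have $a\cdot w=\sum_i\alpha_i\xi_i$ with $\alpha_i=a^\top H^+x_i$. The matrices $H$ and $L$ have the same kernel and $H\succeq\kappa L$, so
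\[
\sum_i\alpha_i^2=a^\top H^+LH^+a\le\kappa^{-1}a^\top H^+a\le\kappa^{-2}a^\top L^+a .
\]
The $\xi_i$ are independent, centered and bounded by $1$. The second and fourth moments of $a\cdot w$ are therefore at most $\sum_i\alpha_i^2$ and $3(\sum_i\alpha_i^2)^2$. This proves~\eqref{eq:moments}.

Next let
\[
r_i=\widetilde F(x_i\cdot\theta+x_i\cdot w)-F(x_i\cdot\theta)-F'(x_i\cdot\theta)\,x_i\cdot w .
\]
Since $|x_i\cdot\theta|\le2B$, we have $|r_i|\le\frac\beta2(x_i\cdot w)^2$. Since $Hw=\sum_i\xi_ix_i$, we have $\nabla\Psi(\theta+w)=\sum_ir_ix_i$. For $u=\theta+w-\hth$, it follows that
\[
\kappa\|u\|_L^2\le u\cdot\big(\nabla\Psi(\theta+w)-\nabla\Psi(\hth)\big)=\sum_ir_i\,x_i\cdot u\le\Big(\sum_ir_i^2\Big)^{1/2}\|u\|_L .
\]
Hence $\|u\|_L^2\le\frac{\beta^2}{4\kappa^2}\sum_i(x_i\cdot w)^4$. Taking expectations and applying~\eqref{eq:moments} with $a=x_i$ gives~\eqref{eq:remainder}.
\end{proof}

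\subsection{Final results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound on $\Gamma$ is Lemma~\ref{lem:gamma}. Summing~\eqref{eq:moments} over the standard basis gives $\E\|w\|^2\le\kappa^{-2}\T$. The vector $u=\theta+w-\hth$ is orthogonal to $\one$, so
\[
\|u\|^2\le\|u\|_L^2/\lambda_2,\qquad (a\cdot u)^2\le(a^\top L^+a)\,\|u\|_L^2 .
\]
Together with Lemma~\ref{lem:lin}, this proves~\eqref{eq:upper}. The upper bound in~\eqref{eq:sandwich} follows, because $\Gamma\le2\T$ and the zero estimator has error at most $B^2n$.

For the lower bound, draw $\vartheta\in\R^n$ with independent coordinates of density $\frac2B\cos^2(\pi x/B)$ on $[-B/2,B/2]$. Let $\theta$ be $\vartheta$ minus its average. Then $\theta\in\Theta$, and $\theta$ and $\vartheta$ give the same law to the data. The prior has Fisher information matrix $I_0=(4\pi^2/B^2)I$. The data have Fisher information matrix
\[
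I(\vartheta)=\sum_i\frac{F'^2}{F(1-F)}(x_i\cdot\vartheta)\,x_ix_i^\top\preceq CL .
\]
For a smooth likelihood and a smooth prior density vanishing on the boundary of its box, the van Trees inequality~\cite{gill} states that, for any unit vector $a$, every estimator of $a\cdot\vartheta$ has Bayes squared error at least $1/\big(a^\top(\E I(\vartheta)+I_0)a\big)$. We apply it to orthonormal eigenvectors of $L$ with eigenvalues $\lambda_2\le\dots\le\lambda_n$. For these vectors $a\cdot\vartheta=a\cdot\theta$, and summing gives
\[
\Risk(L)\ge c\sum_{j=2}^n\frac1{1+\lambda_j}\ge\frac{c\,\T}{1+1/\lambda_2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The first claim follows from~\eqref{eq:sandwich}. In the BTL model $\E\xi_i^2=\sigma'(x_i\cdot\theta)$, so $\E\|w\|^2=\Tr H^+$. Since $H\preceq L/4$, we have $\T\le\frac14\Tr H^+$. Lemmas~\ref{lem:gamma} and~\ref{lem:lin} then give $\E\|\hth-\theta-w\|^2\le C\Tr H^+/\lambda_2$. The triangle inequality in $L^2$ completes the proof.
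\end{proof}

\section{Preliminary results on parallel paths}\label{app:paths}

\subsection{The graph}

Let $N,m\ge1$, $\ell\ge2$ and $n\ge2N+m\ell$ be integers. The graph $G(n,N,m,\ell)$ consists of a clique $A$ with $N$ vertices, a disjoint clique $A'$ with $n-N-m(\ell-1)\ge N$ vertices, and $m$ internally disjoint paths. Each path has $\ell$ edges and joins the same vertex $s\in A$ to the same vertex $t\in A'$. The graph is simple and connected, and it has $n$ vertices.

\begin{lemma}\label{lem:graph}
For every $k\ge1$, the $k$-uniform design on $G(n,N,m,\ell)$ satisfies
\[
R(s,t)\le\frac\ell m,\qquad \T\le2\ell^2\Big(m+\frac Nm\Big),\qquad \frac1{\lambda_2}\le2\ell^2\Big(1+\frac Nm\Big).
\]
\end{lemma}
\begin{proof}
All three quantities are proportional to $1/k$, so we may take $k=1$. We use the series and parallel laws, the triangle inequality for resistances, and the fact that deleting edges cannot decrease a resistance. These give $R(s,t)\le\ell/m$. Two vertices of a clique of size $j$ are at resistance $2/j$ within that clique. Hence $R(v,t)$ is at most $2/|A'|$ for $v\in A'$, at most $2/N+\ell/m$ for $v\in A$, and at most $\ell$ for $v$ inside a path. Since $L^+\one=0$,
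\[
\T\le\T+nL^+_{tt}=\sum_vR(v,t)\le4+N\ell/m+m\ell^2 ,
\]
which gives the second bound because $\ell\ge2$.

For the third bound, let $f\perp\one$, so that $\|f\|^2\le\sum_v(f_v-f_t)^2$. The vertices of $A'\setminus\{t\}$ are adjacent to $t$, so they contribute at most $\|f\|_L^2$ to this sum. The vertices of $A$ contribute at most
\[
2\|f\|_L^2+2N(f_s-f_t)^2\le(2+2N\ell/m)\|f\|_L^2 .
\]
For $v$ inside a path, $(f_v-f_t)^2$ is at most $\ell$ times the sum of the squared increments along that path. All such vertices together therefore contribute at most $\ell^2\|f\|_L^2$. Thus $1/\lambda_2\le3+\ell^2+2N\ell/m$, which implies the claim.
\end{proof}

\subsection{Matched priors and dilution}

Set $b=B/2$ and $\rho=F(-B)$.

\begin{definition}[Matched pair]
Fix $k\ge1$. For $z=(z_0,\dots,z_J)$, let $W_1,\dots,W_J$ be conditionally independent given $z$, with $W_j\sim\mathrm{Bin}(k,F(z_{j-1}-z_j))$. Two probability measures $\pi_0,\pi_1$ on $[-b,b]^{J+1}$ form a \emph{$(J,D,\delta)$-pair} if the following hold.
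\begin{enumerate}
\item[(i)] There are constants $a_0,a_1$ with $|a_1-a_0|\ge\delta$ such that, under $\pi_h$, almost surely $z_0=a_h$ and $z_J=0$.
\item[(ii)] For every $S\subseteq\{1,\dots,J\}$ with $|S|<D$, the law of $(W_j)_{j\in S}$ is the same under $\pi_0$ and $\pi_1$.
\end{enumerate}
\end{definition}

Given such a pair and an integer $r\ge1$, we define two priors for the scores on a path with $\ell=Jr$ edges from $s$ to $t$. Divide the edges into $J$ consecutive blocks of length $r$. Draw $z\sim\pi_h$, and independently draw $i_1,\dots,i_J$ independent and uniform in $\{1,\dots,r\}$. The score starts at $z_0$. It changes from $z_{j-1}$ to $z_j$ across edge $i_j$ of block $j$, and it is unchanged across every other edge.

Let $y_{j,i}\in\{0,\dots,k\}$ count the wins of the endpoint nearer to $s$ on edge $i$ of block $j$. These counts are sufficient for the outcomes on the path. Let $P_h$ be their marginal law.

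\begin{lemma}[Dilution]\label{lem:dilute}
$\chi^2(P_1\,\|\,P_0)\le2\rho^{-kJ}r^{-D}$.
\end{lemma}
\begin{proof}
Let $q=\mathrm{Bin}(k,1/2)$, and let $f_h$ be the density of $(W_1,\dots,W_J)$ under $\pi_h$ with respect to $q^{\otimes J}$. All winning probabilities lie in $[\rho,1-\rho]$, so
\begin{equation}\label{eq:dens}
(2\rho)^{kJ}\le f_h\le2^{kJ}.
\end{equation}
An edge without a jump has law $q$. The density of $P_h$ with respect to $Q=q^{\otimes\ell}$ is therefore $\mathcal Af_h$, where
\[
(\mathcal Af)(y)=r^{-J}\sum_{i_1,\dots,i_J}f(y_{1,i_1},\dots,y_{J,i_J}).
\]
Let $\psi_0=1,\psi_1,\dots,\psi_k$ be an orthonormal basis of $L^2(q)$, and expand
\[
f:=f_1-f_0=\sum_{\alpha\in\{0,\dots,k\}^J}\widehat f_\alpha\ \psi_{\alpha_1}\otimes\dots\otimes\psi_{\alpha_J}.
\]
Write $|\alpha|_0$ for the number of nonzero entries of $\alpha$. The coefficient $\widehat f_\alpha$ is the difference between the two expectations of $\prod_j\psi_{\alpha_j}(W_j)$. By (ii), it vanishes when $|\alpha|_0<D$.

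With $\bar\psi_{j,d}=r^{-1}\sum_i\psi_d(y_{j,i})$, we have $\mathcal Af=\sum_\alpha\widehat f_\alpha\prod_j\bar\psi_{j,\alpha_j}$. Under $Q$ the blocks are independent. Within block $j$, the functions $\bar\psi_{j,0},\dots,\bar\psi_{j,k}$ are orthogonal, with squared norms $1,1/r,\dots,1/r$. Hence
\[
\E_Q(\mathcal Af)^2=\sum_\alpha r^{-|\alpha|_0}\widehat f_\alpha^{\,2}\le r^{-D}\|f\|_{L^2}^2\le r^{-D}\|f\|_{L^\infty}\|f\|_{L^1}\le2\cdot2^{kJ}r^{-D}.
\]
Finally, $\chi^2(P_1\|P_0)=\E_Q[(\mathcal Af)^2/\mathcal Af_0]$, and $\mathcal Af_0\ge(2\rho)^{kJ}$ by~\eqref{eq:dens}.
\end{proof}

\subsection{From matched priors to risk bounds}

\begin{proposition}\label{prop:reduction}
Suppose that a $(J,D,\delta)$-pair exists. Let $r$ be a positive integer with $r^D\ge4m\rho^{-kJ}$, let $\ell=Jr$, and let $n\ge2N+m\ell$. For the $k$-uniform design on $G(n,N,m,\ell)$, every estimator of $\theta_s-\theta_t$ has worst-case mean squared error at least $\delta^2/8$, and
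\[
\Risk(L)\ge N\delta^2/16 .
\]
\end{proposition}
\begin{proof}
Draw $h$ uniformly from $\{0,1\}$. Give score $a_h$ to every vertex of $A$ and score $0$ to every vertex of $A'$. Given $h$, draw the scores on the $m$ paths independently from the prior defined above. By (i), these agree with the scores already assigned to $s$ and $t$. All scores lie in $[-b,b]$, so subtracting their average gives a vector $\theta\in\Theta$ with the same differences.

Let $\mathbb P_h$ be the law of the data given $h$. The outcomes inside the cliques are fair coins under both hypotheses. By Lemma~\ref{lem:dilute},
\[
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=m\,\mathrm{KL}(P_1\|P_0)\le m\,\chi^2(P_1\|P_0)\le\tfrac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$.

For $u\in A$ and $v\in A'$ we have $\theta_u-\theta_v=a_h$. Any estimator $\widehat a$ of this difference has Bayes risk
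\[
\frac12\sum_{h=0}^1\int(\widehat a-a_h)^2\,d\mathbb P_h\ge\frac12\cdot\frac{\delta^2}2\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac{\delta^2}8 .
\]
Taking $(u,v)=(s,t)$ gives the first claim. For the second, choose $N$ disjoint pairs $(u,v)\in A\times A'$. Any estimator $\hth$ satisfies
\[
\|\hth-\theta\|^2\ge\frac12\sum_{(u,v)}\big(\hth_u-\hth_v-a_h\big)^2 ,
\]
and each term of the sum has Bayes expectation at least $\delta^2/8$.
\end{proof}

\section{Construction of matched priors}\label{app:priors}

\subsection{General links}

\begin{lemma}\label{lem:general}
Under Assumption~\ref{as:nonpoly}, for all $k\ge1$ and $D\ge2$ there is a $(J,D,\delta)$-pair with $J=k(D-1)+1$ and some $\delta>0$.
\end{lemma}
\begin{proof}
Let $g=F^{-1}$ and $U=F\big((-b/J,b/J)\big)$, an open interval containing $1/2$. There are distinct $p_1,\dots,p_J\in U$ for which the divided difference
\begin{equation}\label{eq:dd}
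\sum_{j=1}^J\frac{g'(p_j)}{\prod_{i\ne j}(p_j-p_i)}
\end{equation}
is nonzero. Otherwise $g'$ would agree on $U$ with its interpolation polynomial at $J-1$ fixed nodes, and $g$ would be a polynomial on $U$.

For small $\eta$, the polynomial $\prod_j(X-p_j)-\eta$ has $J$ simple real roots $p_j(\eta)\in U$. They depend smoothly on $\eta$, with $p_j(0)=p_j$ and $p_j'(0)=1/\prod_{i\ne j}(p_j-p_i)$. The derivative at $0$ of $a(\eta)=\sum_jg(p_j(\eta))$ is thus~\eqref{eq:dd}. Set $\eta_0=0$, and fix a small $\eta_1$ such that $\delta:=|a(\eta_1)-a(0)|>0$.

Define $\pi_h$ by drawing a uniform permutation $\omega$ of $\{1,\dots,J\}$ and setting
\[
z_J=0,\qquad z_{j-1}-z_j=g\big(p_{\omega(j)}(\eta_h)\big).
\]
Each increment has absolute value less than $b/J$, so $z\in[-b,b]^{J+1}$. Also $z_0=a(\eta_h)$, which gives (i).

Let $|S|<D$. The probability of any value of $(W_j)_{j\in S}$ is a symmetric polynomial in $p_1(\eta_h),\dots,p_J(\eta_h)$ of degree at most $k|S|\le J-1$. It is therefore a function of their first $J-1$ elementary symmetric polynomials. These do not depend on $\eta$, which changes only the constant coefficient of $\prod_j(X-p_j)-\eta$. This proves (ii).
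\end{proof}

\subsection{The logistic link}

Now let $F=\sigma$, $D\ge1$ and $J=2D$. We identify signed measures on finite sets with vectors, and write $\|\cdot\|_1$ for the sum of the absolute values of their entries. Let $\mathcal Z\subset[0,b]$ be the set of logarithms of the $2k+1$ equally spaced points
\[
1+\frac{j\,(e^b-1)}{2k},\qquad j=0,\dots,2k .
\]
For $|a|\le b$ and $z\in\mathcal Z^{J-1}$, let $P_{a,z}$ be the law of $(W_1,\dots,W_J)$ when the scores are $(a,z_1,\dots,z_{J-1},0)$. An outcome $y\in\{0,\dots,k\}^J$ is \emph{blocked} if one of its coordinates equals $0$ and another equals $k$.

\begin{lemma}[Isolating a blocked outcome]\label{lem:isolate}
There is $K_1=K_1(B)\ge1$ such that, for every $|a|\le b$ and every blocked $y$, some signed measure $\nu_y$ on $\mathcal Z^{J-1}$ satisfies $\|\nu_y\|_1\le K_1^{kJ}$ and
\begin{equation}\label{eq:isolate}
\sum_z\nu_y(z)P_{a,z}(y')=\mathbf 1\{y'=y\}\qquad\text{for all }y'\in\{0,\dots,k\}^J .
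\end{equation}
\end{lemma}
\begin{proof}
For $\zeta\in\mathcal Z$ and $0\le d\le2k$, let $\gamma_d(\zeta)$ be the coefficient of $X^d$ in the Lagrange polynomial $\prod_{\zeta'\ne\zeta}(X-e^{\zeta'})/(e^\zeta-e^{\zeta'})$. Interpolating the monomial $X^{d'}$ gives
\begin{equation}\label{eq:dual}
\sum_{\zeta\in\mathcal Z}\gamma_d(\zeta)\,e^{d'\zeta}=\mathbf 1\{d=d'\},\qquad 0\le d,d'\le2k .
\end{equation}
Every coefficient of the numerator is at most $(1+e^b)^{2k}$ in absolute value. Using the equal spacing and $(2k)!\ge(2k/e)^{2k}$, we get
\[
\|\gamma_d\|_1\le\Big(\frac{2k(1+e^b)}{e^b-1}\Big)^{2k}\sum_{j=0}^{2k}\frac1{j!\,(2k-j)!}\le K_0^k,\qquad K_0=\Big(\frac{2e(1+e^b)}{e^b-1}\Big)^2 .
\]

With $z_0=a$ and $z_J=0$, the likelihood factors as
\[
P_{a,z}(y)=\frac{\phi(y)}{Z(z)}\prod_{j=1}^{J-1}e^{d_j(y)z_j},
\]
where
\[
\phi(y)=e^{ay_1}\prod_{j=1}^J\binom k{y_j},\qquad Z(z)=\prod_{j=1}^J(e^{z_{j-1}}+e^{z_j})^k,\qquad d_j(y)=k-y_j+y_{j+1}.
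\]
Note that $0\le d_j(y)\le2k$. Define
\[
\nu_y(z)=\frac{Z(z)}{\phi(y)}\prod_{j=1}^{J-1}\gamma_{d_j(y)}(z_j).
\]
By~\eqref{eq:dual}, the left side of~\eqref{eq:isolate} equals $\phi(y')/\phi(y)$ if $d_j(y')=d_j(y)$ for all $j$, and it equals $0$ otherwise. In the first case $y'-y$ is a constant vector. The constant is nonnegative because some coordinate of $y$ is $0$, and it is nonpositive because some coordinate of $y$ is $k$. Hence $y'=y$, which proves~\eqref{eq:isolate}.

Finally, $Z(z)\le(2e^b)^{kJ}$ and $\phi(y)\ge e^{-bk}$, so the norm bound holds with $K_1=2e^{2b}K_0$.
\end{proof}

\begin{lemma}[Moving mass to blocked outcomes]\label{lem:move}
For every signed measure $E$ on $\{0,\dots,k\}^{2D}$, there is a signed measure $E'$ supported on blocked outcomes such that $\|E'\|_1\le4^D\|E\|_1$, and such that $E$ and $E'$ have the same marginal on every set of fewer than $D$ coordinates.
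\end{lemma}
\begin{proof}
Let $V_j$ be the push-forward by the map that resets coordinate $j$, to $0$ if $j\le D$ and to $k$ if $j>D$. These operators commute and do not increase $\|\cdot\|_1$. Set
\[
\Pi_1=\prod_{j\le D}(I-V_j),\qquad\Pi_2=\prod_{j>D}(I-V_j),\qquad E'=(I-\Pi_1)(I-\Pi_2)E .
\]
Expanding the products writes $E'$ as a signed sum of $(2^D-1)^2$ push-forwards of $E$. Each of them resets at least one coordinate to $0$ and at least one to $k$. This gives the support property and the norm bound.

If $|S|<D$, then $S$ omits an index in each half. Every term of $E-E'=(\Pi_1+\Pi_2-\Pi_1\Pi_2)E$ can therefore be written as $(I-V_j)E''$, for some $j\notin S$ and some signed measure $E''$. Such a measure has zero marginal on $S$.
\end{proof}

\begin{proposition}\label{prop:btl}
There is $c_1=c_1(B)\in(0,1)$ such that, in the BTL model, a $(2D,D,c_1^{kD})$-pair exists for all $k,D\ge1$.
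\end{proposition}
\begin{proof}
Set $c_1=\min\{b,1/(72K_1^2)\}$ and $a=c_1^{kD}\le b$. Let $\upsilon$ be the uniform distribution on $\mathcal Z^{J-1}$, and for $a'\in\{0,a\}$ let $\bar P_{a'}=\sum_z\upsilon(z)P_{a',z}$. Define $\pi_0$ by taking $z_0=z_J=0$ and drawing the interior scores from $\upsilon$. Its outcome law is $\bar P_0$.

Moving $z_0$ from $0$ to $a$ affects only the $k$ comparisons on the first edge, and it changes their winning probability by at most $a/4$. Hence $E=\bar P_0-\bar P_a$ satisfies $\|E\|_1\le ka/2$. Take $E'$ from Lemma~\ref{lem:move} and $\nu_y$ from Lemma~\ref{lem:isolate}, and set
\[
\nu=\sum_{y\text{ blocked}}E'(y)\,\nu_y,\qquad\text{so that}\qquad\sum_z\nu(z)P_{a,z}=E'.
\]
The total mass of $\nu$ equals that of $E'$. By Lemma~\ref{lem:move} with the empty set of coordinates, this is the total mass of $E$, which is zero. Using $k\le2^k$ and $2k+1\le3^k$, we also have
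\[
\|\nu\|_1\le K_1^{2kD}\,4^D\,ka\le(8K_1^2c_1)^{kD}\le9^{-kD}\le(2k+1)^{-(J-1)} .
\]
The last quantity is the mass of each atom of $\upsilon$, so $\upsilon+\nu$ is a probability measure.

Define $\pi_1$ by taking $z_0=a$ and $z_J=0$, and drawing the interior scores from $\upsilon+\nu$. Its outcome law is $\bar P_a+E'$. On every set of fewer than $D$ coordinates, this law has the same marginal as $\bar P_a+E=\bar P_0$.
\end{proof}

\section{Explicit lower bounds}\label{app:explicit}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Fix an integer $D>\max\{2,2/\varepsilon\}$ and take the $(J,D,\delta)$-pair of Lemma~\ref{lem:general}. It does not depend on $n$. Set
\[
r=\big\lceil(4n\rho^{-kJ})^{1/D}\big\rceil,\qquad\ell=Jr .
\]
The condition on $r$ in Proposition~\ref{prop:reduction} then holds for every $m\le n$. Since $\ell=O(n^{1/D})$, we have $\ell=o(\sqrt n)$ and $\ell^2=o(n^\varepsilon)$.

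For (a), take $N=\lfloor n/3\rfloor$ and $m=\lceil\sqrt n\rceil$. Then $2N+m\ell\le n$ for large $n$. Lemma~\ref{lem:graph} gives $\T=O(\ell^2\sqrt n)=o(n^{1/2+\varepsilon})$, and Proposition~\ref{prop:reduction} gives $\Risk(L)\ge\lfloor n/3\rfloor\delta^2/16$.

For (b), take $N=1$ and $m=\lfloor n/(2\ell)\rfloor$. Again $2N+m\ell\le n$ for large $n$. Lemma~\ref{lem:graph} gives $R(s,t)=O(\ell^2/n)=o(n^{-1+\varepsilon})$, and Proposition~\ref{prop:reduction} gives the lower bound $\delta^2/8$.

Both claims therefore hold with $c_0=\delta^2/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Set
\[
m=\tau,\qquad N=\tau\mu,\qquad D=\Big\lceil\sqrt{\log(4\tau)/k}\,\Big\rceil,\qquad r=\big\lceil(4\tau)^{1/D}\rho^{-2k}\big\rceil,\qquad\ell=2Dr .
\]
Proposition~\ref{prop:btl} gives a pair with $J=2D$ and $\delta=c_1^{kD}$, and our choice of $r$ ensures $r^D\ge4m\rho^{-kJ}$. We have
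\[
\frac{\log(4\tau)}D\le\sqrt{k\log(4\tau)},\qquad kD\le k+\sqrt{k\log(4\tau)},\qquad\sqrt{k\log(4\tau)}\le2k+\sqrt{k\log\tau}.
\]
Thus both $\log\ell$ and $\log(1/\delta)$ are $O(k+\sqrt{k\log\tau})$, with constants that depend only on $B$. Choose $C$ so that $\Lambda\ge\max\{4\ell^2,16/\delta^2\}$.

Then $n\ge\Lambda\tau\mu\ge(2+\ell)\tau\mu\ge2N+m\ell$, so $G(n,N,m,\ell)$ is defined. Since $1\le\mu\le\tau$, Lemma~\ref{lem:graph} gives
\[
\T\le2\ell^2(\tau+\mu)\le\Lambda\tau,\qquad1/\lambda_2\le2\ell^2(1+\mu)\le\Lambda\mu .
\]
Proposition~\ref{prop:reduction} gives $\Risk(L)\ge\tau\mu\,\delta^2/16\ge\tau\mu/\Lambda$.
\end{proof}

\section{Many comparisons per edge}\label{app:many}

Let $p_0=\sigma(-2B)$, and let $\mathsf h(j)=\sum_{i=1}^j1/i$, with $\mathsf h(0)=0$.

\begin{lemma}\label{lem:harmonic}
Let $W\sim\mathrm{Bin}(k,p)$ with $p_0\le p\le1-p_0$, and let $X=\mathsf h(W)-\mathsf h(k-W)$. Then
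\[
\Big|\E X-\log\frac p{1-p}\Big|\le\frac{e^{-p_0k}}{p_0k},\qquad\operatorname{Var}X\le\frac2{p_0^2k}.
\]
\end{lemma}
\begin{proof}
Use $\mathsf h(j)=\int_0^1\frac{1-x^j}{1-x}\,dx$ and substitute $u=1-p+px$. This gives
\[
\E\,\mathsf h(W)=\int_{1-p}^1\frac{1-u^k}{1-u}\,du=\sum_{j=1}^k\frac{1-(1-p)^j}j .
\]
Hence $\E X=\sum_{j\le k}\big(p^j-(1-p)^j\big)/j$. The full series sums to $\log\frac p{1-p}$, and its tail is at most $\sum_{j>k}(1-p_0)^j/j\le e^{-p_0k}/(p_0k)$ in absolute value.

Let $W'\sim\mathrm{Bin}(k-1,p)$. The Efron--Stein inequality gives
\[
\operatorname{Var}X\le\frac k4\,\E\Big(\frac1{W'+1}+\frac1{k-W'}\Big)^2 .
\]
We have $\E(W'+1)^{-2}\le2\,\E\frac1{(W'+1)(W'+2)}\le\frac2{k(k+1)p^2}$. The same bound holds for $\E(k-W')^{-2}$, with $1-p$ in place of $p$. The variance bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Orient each compared pair $e=(u,v)$, and let $x_e=e_u-e_v$. Let $k_e$ be its number of comparisons, and let $X_e$ be the statistic of Lemma~\ref{lem:harmonic} computed from the wins of $u$. Define
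\[
\widetilde\theta=L^+\sum_ek_eX_e\,x_e .
\]
By independence,
\[
\E\|\widetilde\theta-\E\widetilde\theta\|^2=\sum_ek_e^2\operatorname{Var}(X_e)\,\|L^+x_e\|^2\le2p_0^{-2}\,\T .
\]
The bias is $\Delta=L^+\sum_ek_eb_ex_e$, where $b_e=\E X_e-x_e\cdot\theta$. We have $\|\Delta\|_L^2=\sum_ek_eb_e\,x_e\cdot\Delta$, so Cauchy--Schwarz gives $\|\Delta\|_L^2\le\sum_ek_eb_e^2$. There are fewer than $n^2$ compared pairs, and each has $k_e\ge(\log n)/p_0$. By Lemma~\ref{lem:harmonic}, the sum is at most $p_0^{-2}$. Hence $\|\Delta\|^2\le p_0^{-2}/\lambda_2\le p_0^{-2}\,\T$, and $\Risk(L)\le3p_0^{-2}\,\T$.
\end{proof}

\section{Explicit bounds on the discrepancy}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
Let $C_1$ be the constant of Theorem~\ref{thm:sharp}.

(a) The upper bound $C(1+1/\lambda)$ follows from~\eqref{eq:sandwich}. For the lower bound, set
\[
\Lambda_\lambda=\exp\big\{C_1\big(1+\sqrt{\log(1/\lambda)}\big)\big\},\qquad k=1,\qquad\tau=\mu=\big\lfloor1/(\lambda\Lambda_\lambda)\big\rfloor .
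\]
For small $\lambda$ we have $1\le\tau\le1/\lambda$, and so $\Lambda\le\Lambda_\lambda$. Theorem~\ref{thm:sharp} gives a design with $1/\lambda_2\le1/\lambda$ and $\Risk(L)/\T\ge\mu/\Lambda_\lambda^2=\lambda^{-1+o(1)}$.

(b) The upper bound is~\eqref{eq:sqrt}. Let $\Lambda_n=\exp\{2C_1\sqrt{k\log n}\}$ and $c=\min\{1,(2C_1)^{-2}\}$. For $k\le c\log n$ we have $\Lambda_n\le n$, and $\Lambda\le\Lambda_n$ whenever $\tau\le n$. Apply Theorem~\ref{thm:sharp} with $\tau=\mu=\lfloor\sqrt{n/\Lambda_n}\rfloor\ge1$. It gives a design with
\[
\frac{\Risk(L)}{\T}\ge\frac\mu{\Lambda_n^2}\ge\frac{\sqrt n}{2\Lambda_n^{5/2}}\ge\sqrt n\,e^{-C\sqrt{k\log n}} .
\]

(c) With $c$ and $C$ as in (b), choose $c_\varepsilon\in(0,c]$ such that $C\sqrt{c_\varepsilon}\le\varepsilon/2$. Let $k=\lfloor c_\varepsilon\log n\rfloor$ and $K=\lceil2/(c_\varepsilon p_0)\rceil$. For large $n$, part (b) gives a $k$-uniform design with $\Risk(L)\ge n^{1/2-\varepsilon/2}\Tr L^+$. Also $Kk\ge(\log n)/p_0$, so Proposition~\ref{prop:many} gives $\Risk(KL)\le3p_0^{-2}\Tr L^+$. The ratio of the two risks exceeds $n^{1/2-\varepsilon}$ for large $n$.
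\end{proof}

\end{document}
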